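# A short proof of consistency and asymptotic normality for bias-corrected estimators of the ROC surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the disease status is confirmed for only part of a sample, estimates of the accuracy of a diagnostic test need a correction. For three disease classes, To Duc, Chiogna and Adimari introduced four corrected estimators of the true class fractions, and derived their consistency and asymptotic normality from general theorems on estimating equations. A short, self-contained proof of their result is given here, under the same hypotheses. A single comparison between two points shows that the equations have a solution and that this solution is a sample mean up to an error of order $1/n$. No fixed point theorem, inverse function theorem or preliminary proof of consistency is needed. Two illustrations complete the paper.

**MSC subject classifications:** Primary 62F12; secondary 62P10.

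**Keywords and phrases:** estimating equations, missing at random, true class fractions, verification bias.

**Contents.** 1 Introduction · 2 Background · 3 Proposal · 4 Two illustrations · 5 Conclusions · A Asymptotic distribution results

## 1. Introduction

A continuous diagnostic test, together with two cut points, assigns each patient to one of three ordered disease classes. The probabilities of a correct assignment within the classes are the true class fractions (TCFs). As the cut points move, they trace the receiver operating characteristic (ROC) surface [8]. In many studies the true class is ascertained only for patients selected on the basis of the test and of covariates. Estimates computed from these patients alone suffer from verification bias.

For two classes, Alonzo and Pepe [2] studied four corrections: full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and a semiparametric efficient (SPE) method. To Duc, Chiogna and Adimari [14] extended them to three classes. Their main result, Theorem 3.1, states that the four TCF estimators are consistent and asymptotically normal, with a sandwich covariance matrix. The proof invokes two theorems of Alonzo, Pepe and Lumley [3] and then the delta method. An appendix checks the regularity conditions by differentiating the estimating functions of each method.

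The substance of the result thus lies in the theory of estimating equations, which is usually developed in stages. First a consistent root is produced, by Brouwer's theorem (Aitchison and Silvey [1]), by the inverse function theorem (Foutz [4]) or by a contraction (Yuan and Jennrich [15]; Jacod and Sørensen [6]). Then the equations are expanded at that root, and a random Jacobian is inverted. The shortest versions known to us are those of Kuchibhotla [7, Theorems 2.1 and 2.2] and Ramos et al. [10, Theorem 2.1]. Both rest on Banach's fixed point theorem, and the former already gives a deterministic quadratic bound for the remainder.

In this paper we merge these stages. We write down the sample mean that the estimation error ought to equal, check that it nearly solves the equations, and compare it with the point where the estimating function has the smallest norm. Existence, consistency and the limit law all follow from that comparison.

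The ingredients have precedents. Finding a root by minimizing a norm is a device from the proof of the inverse function theorem in Spivak [12]. Pakes and Pollard [9, Theorem 3.3] compare a minimum-norm estimator with the solution of a linearized problem, after assuming consistency and proving a rate. Hjort and Pollard [5] avoid these preliminaries for convex criteria. Teplitsky and Zimmerman [13] locate an exact root near a surrogate root by Brouwer's theorem. Our contribution is to arrange the argument so that it needs no preliminaries, convexity or fixed point theorem.

Section 2 recalls the estimators. The theorem and its proof are in Section 3. Section 4 contains two illustrations and Section 5 concludes. Appendix A checks the regularity conditions for the usual regression models and makes the covariance matrix explicit. The proof of the theorem uses nothing that comes after it.

## 2. Background

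This section restates the setting of [14] in a form common to the four methods.

### 2.1. Notation

Each subject has a test result $T$, covariates $A$, class indicators $D=(D_1,D_2,D_3)$ with sum $1$, and a verification indicator $V$. The vector $D$ is observed only when $V=1$. Put
$$
\rho_k=\Pr(D_k=1\mid T,A),\qquad \pi=\Pr(V=1\mid T,A).
$$
Parametric working models for these probabilities are written $\rho_k(\tau)$ and $\pi(\tau)$, with $\sum_k\rho_k(\tau)=1$. The vector $\tau$ collects the parameters of the models that a given method uses.

Fix cut points $c_1<c_2$, and let
$$
S_1=\mathrm I(T<c_1),\qquad S_2=\mathrm I(c_1\le T<c_2),\qquad S_3=\mathrm I(T\ge c_2),
$$
so that $\mathrm{TCF}_k=\mathbb E(S_k\mid D_k=1)$. With $\theta_k=\Pr(D_k=1)$ and $\beta_{jk}=\Pr(T\ge c_j,D_k=1)$, set
$$
\eta=(\theta_1,\theta_2,\beta_{11},\beta_{12},\beta_{22},\beta_{23}),\qquad \alpha=(\eta,\tau).
$$
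A subscript $0$ marks true values. The vector of true class fractions is $\mathrm{TCF}_0=h(\alpha_0)$, where
$$
h(\alpha)=\left(1-\frac{\beta_{11}}{\theta_1},\ \frac{\beta_{12}-\beta_{22}}{\theta_2},\ \frac{\beta_{23}}{1-\theta_1-\theta_2}\right)^{\!\top}.
$$

A bar denotes an average over the $n$ subjects, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm.

### 2.2. Bias correction for the ROC surface

Each method replaces $D_k$ by a weight
$$
w_k(\tau)=b_k+Va\,(D_k-b_k), \tag{2.1}
$$
which has the augmented form of Robins, Rotnitzky and Zhao [11]. The choices of $a$ and $b_k$, and the resulting total $W=w_1+w_2+w_3$, are as follows.

| | FI | MSI | IPW | SPE |
|---|---|---|---|---|
| $a$ | $0$ | $1$ | $1/\pi(\tau)$ | $1/\pi(\tau)$ |
| $b_k$ | $\rho_k(\tau)$ | $\rho_k(\tau)$ | $0$ | $\rho_k(\tau)$ |
| $W$ | $1$ | $1$ | $V/\pi(\tau)$ | $1$ |

An estimate $\hat\tau$ comes from equations $\bar g^\tau=0$, which need not be likelihood equations. The estimators of [14] are then
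$$
\widehat{\mathrm{TCF}}_k=\frac{\sum_{i=1}^n S_{ki}\,w_{ki}(\hat\tau)}{\sum_{i=1}^n w_{ki}(\hat\tau)},\qquad k=1,2,3. \tag{2.2}
$$
The associated estimating function is $g(\alpha)=(g^\eta,g^\tau)$, where the six components of $g^\eta$ are
$$
g^{\theta_s}=w_s-\theta_sW,\qquad g^{\beta_{jk}}=\mathrm I(T\ge c_j)\,w_k-\beta_{jk}W, \tag{2.3}
$$
for $s=1,2$ and $jk=11,12,22,23$.

At a root $\hat\alpha$ of $\bar g$ we have $\bar w_k=\hat\theta_k\overline W$ for all three classes, with $\hat\theta_3=1-\hat\theta_1-\hat\theta_2$. Likewise $\overline{\mathrm I(T\ge c_j)w_k}=\hat\beta_{jk}\overline W$. Hence
$$
\widehat{\mathrm{TCF}}=h(\hat\alpha), \tag{2.4}
$$
provided that $\overline W$ and the $\hat\theta_k$ are nonzero. The average $\overline W$ vanishes only for IPW with no verified subject. In that case $\bar g^\eta\equiv0$, so the Jacobian of $\bar g$ is singular.

## 3. Proposal

### 3.1. Asymptotic distribution theory

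Fix one of the four methods, and write
$$
J=\mathbb E\left\{\frac{\partial g}{\partial\alpha}(\alpha_0)\right\},\qquad \dot h=\frac{\partial h}{\partial\alpha}(\alpha_0).
$$
The hypotheses are those of [14]:

- **(A1)** $V$ and $D$ are independent given $(T,A)$.
- **(A2)** The subjects are independent and identically distributed.
- **(A3)** $(T,A)$ has bounded support.
- **(A4)** $J$ is negative definite.
- **(A5)** The $\rho_k$ and $\pi$ have a positive lower bound.
- **(C1)** The vectors $g_i(\alpha_0)$ are iid with mean zero.
- **(C2)** The estimating function has first and second partial derivatives in a neighborhood of $\alpha_0$.
- **(C3)** On that neighborhood, $g$ and these derivatives are bounded by a nonrandom constant.

From (A4) we use only that $J$ is invertible. From (A5) we use only that $\theta_{k0}=\mathbb E\rho_k>0$.

**Theorem 3.1.** *Assume (A1)–(A5) and (C1)–(C3), for any of the methods FI, MSI, IPW and SPE. There is a fixed ball centered at $\alpha_0$ in which, almost surely for all large $n$, $\bar g$ has exactly one root $\hat\alpha$. The corresponding estimator (2.2) converges to $\mathrm{TCF}_0$ almost surely, and*
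$$
\widehat{\mathrm{TCF}}-\mathrm{TCF}_0=-\dot hJ^{-1}\bar g(\alpha_0)+O_p(n^{-1}). \tag{3.1}
$$
*Consequently,*
$$
\sqrt n\,\bigl(\widehat{\mathrm{TCF}}-\mathrm{TCF}_0\bigr)\xrightarrow{d}\mathcal N_3(0,\Xi), \tag{3.2}
$$
*where $\Xi=\dot h\,\Sigma\,\dot h^\top$ and $\Sigma=J^{-1}\,\mathrm{Cov}\{g(\alpha_0)\}\,(J^{-1})^\top$.*

*Proof.* Put
$$
F(x)=J^{-1}\bar g(\alpha_0+x),\qquad z=-F(0),\qquad e_n=|z|+\|F'(0)-\mathrm{Id}\|.
$$
Both $z$ and $F'(0)-\mathrm{Id}$ are averages of bounded iid terms with mean zero. Thus $e_n\to0$ almost surely and $e_n=O_p(n^{-1/2})$.

By (C2) and (C3), $F'$ is Lipschitz near $0$, with a constant $K\ge1$ that depends neither on $n$ nor on the data. Set $r=1/(4K)$. Enlarge $K$ until the ball $|x|\le r$ lies inside that neighborhood and the denominators of $h(\alpha_0+x)$ are positive on it. On this ball,
$$
\|F'(x)-\mathrm{Id}\|\le e_n+K|x|. \tag{3.3}
$$

Suppose that $e_n<r/2$, as holds almost surely for all large $n$. The bound (3.3) is below $1/2$ on the whole ball, so $F'$ is invertible there. On the segment from $0$ to $z$, the bound is at most $2Ke_n$. The mean value inequality for $x\mapsto F(x)-x$ therefore gives
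$$
|x-y|\le2\,|F(x)-F(y)|\qquad\text{for } |x|,|y|\le r, \tag{3.4}
$$
$$
|F(z)|=|F(z)-F(0)-z|\le2Ke_n^2. \tag{3.5}
$$

Let $\hat x$ minimize $|F|$ on the closed ball. Since $|F(\hat x)|\le|F(z)|$,
$$
|\hat x-z|\le2\,|F(\hat x)-F(z)|\le4\,|F(z)|\le8Ke_n^2. \tag{3.6}
$$
As $8Ke_n<1$, it follows that $|\hat x|\le2e_n<r$. The minimum is thus interior, and the gradient $2F'(\hat x)^\top F(\hat x)$ of $|F|^2$ vanishes. Because $F'(\hat x)$ is invertible, $F(\hat x)=0$. By (3.4) the ball contains no other zero.

Take $\hat\alpha=\alpha_0+\hat x$. The Jacobian is invertible and the $\hat\theta_k$ are positive, so (2.4) applies. Since $h$ is smooth on the ball, (3.6) yields
$$
\widehat{\mathrm{TCF}}-\mathrm{TCF}_0=\dot h\,\hat x+O(|\hat x|^2)=\dot h\,z+O(e_n^2),
$$
with nonrandom constants. This proves almost sure convergence and (3.1). Finally, $\dot hz$ is the average of the iid vectors $-\dot hJ^{-1}g_i(\alpha_0)$, which have mean zero and covariance $\Xi$. The central limit theorem and Slutsky's lemma give (3.2). ∎

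### 3.2. Remarks on the solution

In [14], $\hat\alpha$ is described as the solution of the estimating equations. Theorem 3.1 covers each of the usual meanings of this phrase. If the solution is unique, it is the root found above. If a consistent sequence of roots is selected, it lies in the ball, and so equals that root, with probability tending to one.

It is enough to select $\hat\tau$ consistently. Indeed, $\hat\eta-\eta_0=\bar g^\eta(\eta_0,\hat\tau)/\overline W$. The numerator then tends to zero in probability by (C1) and (C3), while $\overline W\ge\overline V\to\mathbb E\pi>0$.

Some such convention is necessary, because the hypotheses on $g$ are local. For any $\tau_1\ne\tau_0$, multiplying $g^\tau$ by $1-|\tau-\tau_0|^2/|\tau_1-\tau_0|^2$ preserves all of them and makes $\tau_1$ a solution for every sample.

The root is measurable. On the event $e_n<r/2$, the point $\hat x$ lies in a given closed subset of the ball exactly when $|F|$ has infimum zero over a countable dense part of that subset. The definition of the estimator outside this event does not affect the conclusions.

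## 4. Two illustrations

### 4.1. Logistic and probit models

Suppose that $\tau$ is fitted by maximum likelihood, with a multinomial logistic model for the disease and a logistic or probit model for verification. Then no selection of a root is needed.

In these models the log-likelihood is concave, so the solutions of $\bar g^\tau=0$ form a convex set. If there were a solution other than $\hat\tau$, there would be others arbitrarily near $\hat\tau$. By (2.3), each extends to a root $(\eta(\tau),\tau)$ of $\bar g$, with $\eta(\tau)$ continuous. This contradicts uniqueness in the ball, since $\hat\alpha$ is an interior point. Hence, almost surely for all large $n$, the $\hat\tau$ of Theorem 3.1 is the only maximum likelihood estimate.

### 4.2. Unbounded test results

The proof needs less than boundedness. Keep (A2), (C1), the invertibility of $J$ and the positivity of the $\theta_{k0}$. It then suffices that $g(\alpha_0)$ and $\partial g(\alpha_0)/\partial\alpha$ have finite second moments, and that $\partial g/\partial\alpha$ be Lipschitz on a fixed neighborhood of $\alpha_0$ with an integrable random constant $L$. By the strong law, any $K\ge\|J^{-1}\|(\mathbb EL+1)$ is almost surely a Lipschitz constant of $F'$ for all large $n$. The rest of the proof is unchanged.

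This covers Study 1 of [14]. There $(T,A)$ is bivariate normal within each class, and the working models are logistic and correct, so (A3) and (A5) fail. Put $U=(1,T,A)^\top$. Near $\alpha_0$, the function $g$ and its first two derivatives are bounded by $Ce^{C|U|}$ for some constant $C$, and this bound has moments of all orders. Condition (C1) follows from the conditional expectations in Appendix A.

The matrix $J$ is block triangular. With $p=(\rho_1,\rho_2)^\top$, its diagonal blocks are $-\mathrm{Id}$ and one or both of
$$
-\mathbb E\bigl[\pi\,\{\mathrm{diag}(p)-pp^\top\}\otimes UU^\top\bigr],\qquad -\mathbb E\bigl[\pi(1-\pi)\,UU^\top\bigr].
$$
These are negative definite, because the $\rho_k$ and $\pi$ lie in $(0,1)$ and $(T,A)$ has a density. So the conclusions of Theorem 3.1 hold for that simulation design.

## 5. Conclusions

We have proved Theorem 3.1 of [14] for all four estimators and for general nuisance equations. The tools are elementary calculus and the classical limit theorems for averages, applied at the single point $\alpha_0$. The argument also gives almost sure convergence and a remainder of order $1/n$. The separate statements in [14] on the volume under the surface are not part of that theorem and are not treated here.

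Like the contraction proofs in [7] and [10], ours begins with a bound on the Jacobian. Those proofs go on to construct a self-map, apply Banach's theorem, bound the distance of the root from $\alpha_0$, expand the equations at the root, and replace a random Jacobian by its limit. Here (3.4)–(3.6) and the vanishing of a gradient take the place of those steps. The saving comes from comparing the minimizer with $z$ rather than with $0$: the inequality that puts it inside the ball is already the required expansion.

## Appendix A: Asymptotic distribution results

Conditions (C1)–(C3) are hypotheses of the theorem. They are also verified in [14] for particular regression models, and we do the same here for all methods at once.

Assume (A1)–(A3). Let the working probabilities take values in $(0,1)$ and be jointly continuous in $(T,A,\tau)$, together with their $\tau$-derivatives up to order three. The multinomial logistic, logistic and probit models are of this kind. Let $g^\tau$ consist of one or both of the scores
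$$
V\sum_kD_k\nabla\log\rho_k(\tau),\qquad V\,\nabla\log\pi(\tau)+(1-V)\,\nabla\log\{1-\pi(\tau)\},
$$
where each gradient is taken in the parameters of its own model.

**Smoothness.** For each of the six values of $(D,V)$, the function $g$ and its first two $\alpha$-derivatives are continuous in $(T,A,\alpha)$. They are therefore bounded on compact sets, which gives (C2) and (C3).

**Parameter $\tau$.** Under (A1) and a correct model, the conditional means of the two scores at $\tau_0$, given $(T,A)$, are respectively
$$
\pi\sum_k\nabla\rho_k(\tau_0)=0,\qquad \nabla\pi(\tau_0)-\nabla\pi(\tau_0)=0.
$$

**FI, MSI, IPW and SPE estimators.** By (A1) and (2.1),
$$
\mathbb E(w_k\mid T,A)-\rho_k=(\pi a-1)(\rho_k-b_k).
$$
This is the familiar product identity behind double robustness. At $\tau_0$, a correct disease model makes the second factor vanish for FI, MSI and SPE. A correct verification model makes the first factor vanish for IPW and SPE. In either case,
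$$
\mathbb Ew_k=\theta_{k0},\qquad \mathbb E\{\mathrm I(T\ge c_j)w_k\}=\beta_{jk0},\qquad \mathbb EW=1.
$$
Hence the functions (2.3) have mean zero at $\alpha_0$, and (C1) holds. For SPE one of the two models may be wrong, provided that its part of $\tau_0$ is a zero of its expected score.

**Asymptotic covariance matrix.** Let $M=\mathbb E\,\partial g^\eta/\partial\tau$ and $H=\mathbb E\,\partial g^\tau/\partial\tau$, evaluated at $\alpha_0$. Since $\mathbb EW=1$,
$$
J=\begin{pmatrix}-\mathrm{Id}&M\\0&H\end{pmatrix}.
$$
Thus $J$ is invertible exactly when $H$ is, and the $\eta$-part of $-J^{-1}g$ is then $g^\eta-MH^{-1}g^\tau$.

Write $h_k=\gamma_k/\theta_k$, with $(\gamma_1,\gamma_2,\gamma_3)=(\theta_1-\beta_{11},\ \beta_{12}-\beta_{22},\ \beta_{23})$, and let $t_k=h_k(\alpha_0)$. At $\alpha_0$,
$$
\mathrm dh_k=(\mathrm d\gamma_k-t_k\,\mathrm d\theta_k)/\theta_{k0}.
$$
The linear forms $\mathrm d\gamma_k$ and $\mathrm d\theta_k$ send $g^\eta(\eta_0,\tau)$ to $S_kw_k-\gamma_{k0}W$ and $w_k-\theta_{k0}W$. The terms in $W$ cancel, so $\mathrm dh_k$ sends it to $(S_k-t_k)w_k(\tau)/\theta_{k0}$, for every $\tau$.

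Therefore $\Xi=\mathbb E(\psi\psi^\top)$, where, with all terms evaluated at $\tau_0$,
$$
\psi_k=\frac1{\theta_{k0}}\left[(S_k-t_k)\,w_k-\mathbb E\left\{(S_k-t_k)\frac{\partial w_k}{\partial\tau}\right\}H^{-1}g^\tau\right],\qquad k=1,2,3.
$$
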